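\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainagain}{Theorem~\ref{thm:main}}
\newtheorem*{coragain}{Corollary~\ref{cor:total}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Reg}{Reg}

\title{Below 1/6 for Approximate Nash Equilibria\\ in Symmetric Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic polynomial-time algorithm that finds a symmetric
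$0.1665$-approximate Nash equilibrium, and in particular a symmetric
$1/6$-approximate one, in every symmetric bimatrix game. This improves the
guarantee $1-1/\sqrt2+\delta\approx0.2929+\delta$ of \citet*{SJF26}. On an
$n\times n$ game the algorithm uses $O(n^2\operatorname{polylog}n)$
arithmetic operations.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Every finite game has a Nash equilibrium \citep{Nash51}, but computing one
is $\mathsf{PPAD}$-complete already for two players \citep{DGP09,CDT09}. One
therefore asks for an $\eps$-approximate equilibrium, a profile at which no
deviation gains more than $\eps$ when payoffs lie in $[0,1]$. For two players
and constant $\eps$, quasi-polynomial time suffices \citep{LMM03}. For some
constant $\eps>0$ it is also necessary, assuming the exponential-time
hypothesis for $\mathsf{PPAD}$ \citep{Rub16}. It is not known how small
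$\eps$ can be made in polynomial time.

We study this question for \emph{symmetric bimatrix games}
$\mathcal G=(A,A^\top)$ with $A\in[0,1]^{n\times n}$. If both players use the
mixed strategy $y$, each of them has regret
\[
  \Reg(y)\coloneqq\max_{a\in[n]}e_a^\top Ay-y^\top Ay .
\]
A strategy of regret zero always exists \citep{Nash51}. Our task is to find a
strategy of small regret efficiently.

\paragraph{The current frontier.}
For fifteen years the benchmark for symmetric games was the $1/3+\delta$
guarantee of \citet{KS11}. \citet*{SJF26} recently lowered it to
$1-1/\sqrt2+\delta$. They obtain a starting strategy from an auxiliary
zero-sum game, and then repair it by repeatedly mixing in solutions of
further zero-sum games. For general bimatrix games, \citet{LL26} obtained
approximately $0.30954+\delta$.

\paragraph{Our contribution.}
We bring the guarantee for symmetric games below $1/6$. The proof has two
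independent parts. The first reduces algorithm design to a question about
matrices that does not mention the game. It turns any increasing path from
the zero matrix to a stochastic matrix into an algorithm, whose error is
bounded by the total upward movement of a fixed quadratic expression along
the path. The second part constructs a path along which this movement is
small.

\subsection{Our Results}

\begin{theorem}[Main result]\label{thm:main}
There is a deterministic polynomial-time algorithm that, given a rational
matrix $A\in[0,1]^{n\times n}$, computes a symmetric $0.1665$-approximate Nash
equilibrium of $(A,A^\top)$. It uses $O(n^2\log^d n)$ arithmetic operations,
where $d$ is an absolute constant.
\end{theorem}

The constants in the running time, including $d$, are large, and we do not
claim that the algorithm is practical. A classical symmetrization gives a
consequence for games with no symmetry.

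\begin{corollary}\label{cor:total}
In every bimatrix game with rational payoffs in $[0,1]$, a profile at which
the regrets of the two players sum to less than $1/3$ can be computed in
polynomial time.
\end{corollary}

\subsection{Technical Overview and Proof Strategy}

\paragraph{Nested learners.}
Consider a candidate $y=(z_1+\dots+z_d)/d$ whose pieces are chosen by
no-regret learners in $d$ nested loops, with $z_1$ innermost. Let $b$ be a
best response to $y$, so that $\Reg(y)=b^\top Ay-y^\top Ay$. We bound the
average regret one loop at a time, from the inside out. The $k$th learner
does almost as well as any strategy that stays fixed during its loop. We
compare it with $\bar b_k$, the average of all best responses computed during
that loop.

Put $s=(k-1)/d$. The comparison produces the number
$\bar b_k^\top A\bar b_k\in[0,1]$ with coefficient $1/d$ from the term
$b^\top Ay$. It produces the same number with coefficient $-2s/d$ from the
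term $-y^\top Ay$, because the pieces already replaced have mass $s$ and also
average to $\bar b_k$. For large $d$ the average regret is therefore at most
about $\int_0^1\max\{1-2s,0\}\,ds=1/4$. This is the total increase of the
function $s-s^2$.

\paragraph{From one candidate to many.}
We next maintain several candidates at once. Candidate $i$ has weight
$\lambda_i$, and its pieces may track the best responses to other candidates.
The scalar $s$ becomes a matrix $P$, where $P_{ij}$ is the mass of candidate
$i$ that has been replaced so far by responses to candidate $j$. The function
$s-s^2$ becomes
\[
  F(P)=\Lambda P-P^\top\Lambda P,\qquad \Lambda=\operatorname{diag}(\lambda).
\]
We pay for each increase in an entry of $F$. Growth in one entry of $P$ can
now be offset by growth in others.

\paragraph{Seeds and merges.}
Raising $P_{ii}$ to $p\le1/2$ for a candidate of weight one costs $p(1-p)$.
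At no further cost, we can simultaneously fill the row of a helper candidate
of weight $p(1-p)$. We call this pair a seed. Our key observation is that a
group of candidates whose rows have mass $c$ can be merged \emph{for free}
with a seed of mass $1-c$. Each merge raises $c$, which makes the next seed
cheaper. After a fraction $u$ of the merges we have $c\approx(1+u^2)/2$, so
the average seed costs
\[
  \int_0^1\frac{1-u^4}{4}\,du=\frac15 .
\]
Counting its helper, the average seed has weight $6/5$. The ratio is $1/6$. A
final phase, in which many groups are attached to one seed, takes the ratio
strictly below $1/6$.

\section{Related Work}

The closest earlier work is that of \citet{SJF26}, whose main theorem we
improve. Their repairs are made one after another, and each becomes part of
the current strategy. In our algorithm every piece is chosen again many times
in response to the pieces that follow it. The earlier bound of \citet{KS11}
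comes from approximate KKT points of a quadratic program. \citet{Gon26}
obtains $1/5$ for a special class of symmetric games under a fixed
normalization, a guarantee that does not extend to all symmetric games.

For general bimatrix games, the guarantee $1/2$ of \citet{DMP09} was improved
in several steps. The descent method of \citet{TS08} gives $0.3393+\delta$.
It also underlies the bounds $1/3+\delta$ of \citet{DFM23} and
$0.30954+\delta$ of \citet{LL26}. These results bound the larger of the two
regrets, whereas Corollary~\ref{cor:total} bounds their sum.

Three of our ingredients come from earlier work. Replacing a minimax
computation by multiplicative weights is a standard technique \citep{FS99}.
Mixing learners that run and restart on nested time scales is the device
behind the swap-regret algorithms of \citet{DDFG24} and \citet{PR24}, who use
it to compute correlated equilibria. Finally, the losses we give to the
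learners linearize the regret around a best response, as in the descent step
of \citet{TS08}. Our contribution is the analysis of such learners through
the matrix $F(P)$, together with the paths constructed in
Section~\ref{sec:full}.

\section{Preliminaries}

We assume $n\ge2$. We write $\Delta_n$ for the set of mixed strategies on
$[n]=\{1,\dots,n\}$, $e_a$ for the $a$th pure strategy, and $\one$ for an
all-ones vector. A deviation from $(y,y)$ to $a$ earns $e_a^\top Ay$ for
either player. Hence $(y,y)$ is an $\eps$-approximate Nash equilibrium of
$\mathcal G$ exactly when $\Reg(y)\le\eps$.

Inequalities between matrices are entrywise. We set
\[
  \|M\|_+\coloneqq\sum_{i,j}\max\{M_{ij},0\},
  \qquad f(p)\coloneqq p(1-p).
\]
The only external result we need is the regret bound for multiplicative
weights.

\begin{lemma}[{\citealp[Theorem~2.1]{AHK12}}]\label{lem:mw}
Let $0<\gamma\le1/2$ and $T\ge\gamma^{-2}\ln n$. Given loss vectors
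$g_1,\dots,g_T\in[-2,2]^n$, let $z_t\in\Delta_n$ have $a$th coordinate
proportional to $\prod_{t'<t}(1-\gamma g_{t'}(a)/2)$. Then every
$z\in\Delta_n$ satisfies
\[
  \frac1T\sum_{t=1}^T g_t^\top z_t\le\frac1T\sum_{t=1}^T g_t^\top z+4\gamma .
\]
\end{lemma}

This is the cited theorem applied to the losses $g_t/2$, for which it bounds
the total regret by $\gamma T+(\ln n)/\gamma$. It holds for every sequence of
losses. In particular, $g_t$ may depend on $z_t$, and $z$ may depend on the
whole sequence.

\section{Mixing Schedules}

Let $I$ be a finite set of \emph{slots} with positive weights $\lambda_i$,
and let $\Lambda=\operatorname{diag}(\lambda)$. In the algorithm, each slot
will hold one candidate strategy. For $P\in\mathbb R^{I\times I}$ put
$F(P)\coloneqq\Lambda P-P^\top\Lambda P$, that is,
\begin{equation}\label{eq:F}
  F_{ij}(P)=\lambda_iP_{ij}-\sum_{m\in I}\lambda_mP_{mi}P_{mj}.
\end{equation}

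\begin{definition}
A \emph{schedule} consists of weighted slots and a continuous path $P(s)$ on
a compact interval. The path starts at $0$, is entrywise nondecreasing, and
has row sums at most one. The schedule is \emph{complete} if every row of its
final matrix sums to one. Its \emph{cost} is
\[
  \sum_{i,j\in I}\ \sup_{s_0<\dots<s_r}\ \sum_{k=1}^r
  \max\bigl\{F_{ij}(P(s_k))-F_{ij}(P(s_{k-1})),\,0\bigr\}.
\]
Its \emph{ratio} is its cost divided by its total weight $\sum_i\lambda_i$.
\end{definition}

Multiplying all weights by a positive constant multiplies the cost by that
constant. Schedules on disjoint sets of slots can be run one after another.
The matrices $P$ and $F(P)$ are then block diagonal, and the costs add.

\begin{lemma}\label{lem:free}
Extend a schedule by a continuous, entrywise nondecreasing segment. Suppose
that $F_{ij}$ is nonincreasing on this segment for every entry $P_{ij}$ that
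changes on it. Then the extension adds no cost.
\end{lemma}

\begin{proof}
If $P_{ij}$ is constant on the segment, then $F_{ij}$ is nonincreasing there,
because the sum in \eqref{eq:F} is nondecreasing. So no entry of $F$
increases.
\end{proof}

The algorithm uses a discrete version of a schedule.

\begin{lemma}\label{lem:discrete}
Suppose that a complete schedule on $I$ has ratio at most $\rho$, and let
$\delta>0$. Then there are positive rational weights $\lambda_i$ with sum one
and rational matrices $0=P_0\le P_1\le\dots\le P_d$ with $P_d\one=\one$ such
that
\begin{equation}\label{eq:E}
  D_k\coloneqq P_k-P_{k-1},\qquad
  E_k\coloneqq\Lambda D_k-P_{k-1}^\top\Lambda D_k-D_k^\top\Lambda P_{k-1}
\end{equation}
satisfy $\sum_{k=1}^d\|E_k\|_+\le\rho+\delta/2$.
\end{lemma}

\begin{proof}
Scale the weights to have sum one. By uniform continuity, we can pick points
$P_0,\dots,P_d$ along the path, including both ends, so that each row sum
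$r_{ki}$ of each $D_k$ is at most $\delta/4$. Expanding $F(P_{k-1}+D_k)$ gives
\[
  E_k=F(P_k)-F(P_{k-1})+D_k^\top\Lambda D_k .
\]
The last matrix is nonnegative, and its entries sum to
$\sum_i\lambda_ir_{ki}^2$. Since $\sum_kr_{ki}=1$ for every $i$,
\[
  \sum_k\|E_k\|_+\le\rho+\sum_i\lambda_i\sum_kr_{ki}^2\le\rho+\delta/4 .
\]
The left side is a continuous function of the probability vector $\lambda$
and the probability vectors $((D_k)_{ij})_{k,j}$, one for each $i$. Replacing
them by sufficiently close rational probability vectors increases it by at
most $\delta/4$.
\end{proof}

\section{The Nested Response Algorithm}\label{sec:alg}

This section converts schedules into algorithms.

\begin{theorem}\label{thm:reduction}
Suppose that there is a complete schedule of ratio at most $\rho$, and fix
$\delta>0$. Then there is a deterministic polynomial-time algorithm that,
given a rational $A\in[0,1]^{n\times n}$, finds $y\in\Delta_n$ with
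$\Reg(y)\le\rho+\delta$. It uses $O(n^2\log^dn)$ arithmetic operations, where
$d$ depends only on the schedule and on $\delta$.
\end{theorem}

Fix the data of Lemma~\ref{lem:discrete} and a rational $\gamma\in(0,1/2]$
with $4\gamma d|I|\le\delta/2$. These are constants independent of the game.
Let $T\coloneqq\lceil\gamma^{-2}\rceil\lceil\log_2n\rceil$.

We store one vector per slot as a row of a matrix in $\mathbb R^{I\times n}$.
The $i$th row of a matrix $Y$, viewed as a column vector, is written $y_i$,
and similarly for other letters. For two such matrices define the bilinear
form
\[
  [X,Y]\coloneqq\sum_{i\in I}\lambda_i\,x_i^\top Ay_i .
\]
It need not be symmetric, and it is nonnegative when $X,Y\ge0$. For
$M,N\in\mathbb R^{I\times I}$, expanding the rows of $MB$ and $NB$ gives
\begin{equation}\label{eq:gram}
  [MB,NB]=\sum_{i,j\in I}(M^\top\Lambda N)_{ij}\;b_i^\top Ab_j .
\end{equation}

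\begin{algorithm}[ht]
\caption{Nested Response Algorithm}\label{alg}
\begin{algorithmic}[1]
\State Run \Call{Respond}{$d,0$} and output a recorded candidate of least regret.
\Statex
\Procedure{Respond}{$k,Y$}
  \If{$k=0$}
    \State Record every row $y_i$ as a candidate.
    \State \Return the matrix $B$ whose row $b_i$ is a pure best response to $y_i$.
  \EndIf
  \State Start a fresh copy of the learner of Lemma~\ref{lem:mw} for each $j\in I$.
  \For{$t=1,\dots,T$}
    \State Let row $j$ of $Z^t$ be the current strategy of learner $j$.
    \State $B^t\gets$ \Call{Respond}{$k-1,\ Y+D_kZ^t$}
    \State $U^t\gets Y+P_{k-1}B^t$
    \State Give each learner $j$ the loss
      $g^t_j\coloneqq\sum_i\lambda_i(D_k)_{ij}\bigl(A^\top(b^t_i-u^t_i)-Au^t_i\bigr)$.
  \EndFor
  \State \Return $\frac1T\sum_{t=1}^TB^t$
\EndProcedure
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, the argument $Y$ holds the parts of the candidates
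chosen by the enclosing loops. Every call satisfies
\[
  Y\ge0,\qquad Y\one+P_k\one=\one .
\]
This is true for the first call, and it is inherited because $Z^t\one=\one$.
So all recorded candidates are mixed strategies. The rows of every returned
matrix are mixed strategies too. Consequently each $u_i^t$ is nonnegative
with mass at most one. Since $\sum_i\lambda_i(D_k)_{ij}\le1$, all losses lie
in $[-2,2]^n$, as Lemma~\ref{lem:mw} requires.

We analyze the algorithm with the potential
\[
  \Psi_k(Y,B)\coloneqq[B-P_kB,\,Y]-[Y,\,P_kB]-[Y,Y],
\]
which is affine in $B$.

\begin{lemma}\label{lem:step}
Consider a call \textsc{Respond}$(k,Y)$ with $k\ge1$ that returns $\bar B$.
Then
\[
  \frac1T\sum_{t=1}^T\Psi_{k-1}(Y+D_kZ^t,B^t)
  \le\Psi_k(Y,\bar B)+\|E_k\|_++4\gamma|I| .
\]
\end{lemma}

\begin{proof}
Write $P=P_{k-1}$ and $D=D_k$, and define
\[
  \ell(B,Z)\coloneqq[B-PB-Y,\,DZ]-[DZ,\,PB+Y].
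\]
This function is affine in $B$. The losses were chosen so that
$\ell(B^t,Z)=\sum_j(g_j^t)^\top z_j$ for every $Z$. By bilinearity,
\begin{align}
  \Psi_{k-1}(Y+DZ^t,B^t)
  &=\Psi_{k-1}(Y,B^t)+\ell(B^t,Z^t)-[DZ^t,DZ^t]\notag\\
  &\le\Psi_{k-1}(Y,B^t)+\ell(B^t,Z^t).\label{eq:expand}
\end{align}
Apply Lemma~\ref{lem:mw} to learner $j$ with the comparison strategy
$\bar b_j$, and sum over $j$. This gives
\[
  \frac1T\sum_t\ell(B^t,Z^t)\le\frac1T\sum_t\ell(B^t,\bar B)+4\gamma|I|
  =\ell(\bar B,\bar B)+4\gamma|I| .
\]
The average of \eqref{eq:expand} over $t$ is therefore at most
$\Psi_{k-1}(Y,\bar B)+\ell(\bar B,\bar B)+4\gamma|I|$. Since $P_k=P+D$, we have
$\Psi_k(Y,\bar B)=\Psi_{k-1}(Y,\bar B)-[D\bar B,Y]-[Y,D\bar B]$. Hence
\begin{align*}
  \Psi_{k-1}(Y,\bar B)+\ell(\bar B,\bar B)
  &=\Psi_k(Y,\bar B)+[\bar B,D\bar B]-[P\bar B,D\bar B]-[D\bar B,P\bar B]\\
  &=\Psi_k(Y,\bar B)+\sum_{i,j}(E_k)_{ij}\;\bar b_i^\top A\bar b_j,
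\end{align*}
by \eqref{eq:gram} and \eqref{eq:E}. Each number $\bar b_i^\top A\bar b_j$
lies in $[0,1]$, so the last sum is at most $\|E_k\|_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $r$ be the least regret of a candidate recorded in the whole run. We
claim that whenever a call \textsc{Respond}$(k,Y)$ returns $B$,
\begin{equation}\label{eq:invariant}
  r\le\Psi_k(Y,B)+\sum_{l=1}^k\bigl(\|E_l\|_++4\gamma|I|\bigr).
\end{equation}
For $k=0$ we have
$\Psi_0(Y,B)=[B,Y]-[Y,Y]=\sum_i\lambda_i\Reg(y_i)\ge r$. For $k\ge1$, average
\eqref{eq:invariant} over the $T$ recursive calls and apply
Lemma~\ref{lem:step}. This proves the claim. The first call has $Y=0$, and
$\Psi_d(0,B)=0$. Thus
\[
  r\le\rho+\delta/2+4\gamma d|I|\le\rho+\delta .
\]

There are $O(T^d)$ calls and loop iterations. Each takes $O(n^2)$ arithmetic
operations, apart from its recursive calls.

It remains to bound the size of the numbers. Suppose that the entries of $A$
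have a common denominator of $\alpha$ bits, which is polynomial in the input
length. Suppose that the entries of $Y$ in some call at level $k$ have one of
$\beta$ bits. Every $B^t$ in this call has denominator $T^{k-1}$. So the losses
of the call share a denominator of $O(\alpha+\beta+\log T)$ bits. Each
unnormalized coordinate of a learner is a product of at most $T$ factors.
Hence each argument $Y+D_kZ^t$ has a common denominator of
$O(T(\alpha+\beta+\log n))$ bits. The recursion has constant depth, so all
numbers have polynomial length.
\end{proof}

\section{Warm-up: The Single-Seed Schedule}

We now turn to constructing schedules, and the game plays no part in this.
One slot with $P(s)=s$ on $[0,1]$ gives $F=s-s^2$ and ratio $1/4$. To do
better, we pay for every increase of $F$ through a separate slot, which also
adds to the total weight.

\begin{definition}
For $0<c\le1$, a \emph{$c$-cluster} is a schedule whose slots are divided
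into a \emph{core} $S$ and a set of \emph{helpers}, with the following
properties. Here $P$ is its final matrix.
\begin{enumerate}
\item Each core row of $P$ sums to $c$, and
      $\lambda_iP_{ij}=\lambda_jP_{ji}$ for all $i,j\in S$.
\item Each helper row of $P$ sums to one, and each helper column is zero.
\item The cost is at most the total weight of the helpers.
\end{enumerate}
\end{definition}

Rescaling all weights preserves these properties. The first two imply
\begin{equation}\label{eq:column}
  \sum_{m\in S}\lambda_mP_{mi}=c\lambda_i\qquad\text{for all }i\in S.
\end{equation}
A $1$-cluster with core weight $w$ and helper weight $h$ is a complete
schedule of ratio at most $h/(w+h)$.

\begin{lemma}\label{lem:seed}
For $0<p\le1/2$ there is a $p$-cluster with one core slot, of weight $1$, and
one helper, of weight $f(p)$. We call it a \emph{$p$-seed}.
\end{lemma}

\begin{proof}
Call the core slot $o$ and the helper $o'$. For $s\in[0,p]$ set $P_{oo}=s$
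and $P_{o'o}=\sqrt{f(s)/f(p)}$, and keep column $o'$ zero. Both entries
increase, since $p\le1/2$, and they end at $p$ and $1$. By \eqref{eq:F},
\[
  F_{oo}=s-s^2-f(p)P_{o'o}^2=0,\qquad F_{o'o}=f(p)P_{o'o},\qquad
  F_{oo'}=F_{o'o'}=0 .
\]
The cost is therefore $f(p)$.
\end{proof}

For example, take a $\frac12$-seed and continue raising $P_{oo}=s$ up to $1$.
Then $F_{oo}=f(s)-1/4$ decreases, so this is free by Lemma~\ref{lem:free}. The
resulting complete schedule has cost $1/4$ and weight $5/4$, hence ratio
$1/5$. It uses the most expensive seed. The next section shows how to use
cheaper ones.

\section{Construction and Analysis of the Full Schedule}\label{sec:full}

We first merge seeds into a cluster one at a time, which gives ratios tending
to $1/6$. We then attach many clusters to a single seed and derive the main
results.

\subsection{Free Merges and Cluster Growth}

\begin{lemma}\label{lem:merge}
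Let $1/2\le c<1$, and suppose that there is a $c$-cluster with core weight $w$
and helper weight $h$. Let $x\in[0,1-c]$ satisfy $(w-1)x=2c-1$. Then there is
a $(c+x)$-cluster with core weight $w+1$ and helper weight $h+f(c)$.
\end{lemma}

\begin{proof}
Run the given cluster, with core $S$. On new slots, run a $(1-c)$-seed with
core slot $o$. The cost so far is at most $h+f(c)$. Now let $\xi$ increase
from $0$ to $x$, and set
\[
  P_{io}=\xi,\qquad P_{oi}=\lambda_i\xi\qquad(i\in S),
\]
leaving all other entries unchanged. No helper has positive entries in both
column $o$ and a column $i\in S$. Thus \eqref{eq:column} gives
\[
  \sum_m\lambda_mP_{mi}P_{mo}
  =\xi\sum_{m\in S}\lambda_mP_{mi}+P_{oi}P_{oo}
  =c\lambda_i\xi+(1-c)\lambda_i\xi=\lambda_i\xi .
\]
We also have $\lambda_iP_{io}=\lambda_oP_{oi}=\lambda_i\xi$. So
$F_{io}=F_{oi}=0$ throughout, and the segment is free by
Lemma~\ref{lem:free}. The same identity gives the symmetry required of the
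new core $S\cup\{o\}$. At the end, the rows in $S$ sum to $c+x$, and row $o$
sums to $1-c+wx=c+x$.
\end{proof}

\begin{lemma}\label{lem:growth}
For every $c\in[1/2,1]$, $w>0$ and $\eta>0$, there is a $c$-cluster with core
weight $w$ and helper weight at most $w\,(1+f(c))/5+\eta$.
\end{lemma}

\begin{proof}
Put $\theta=2c-1$, fix an integer $N\ge2$, and define
\[
  \theta_k\coloneqq\theta\,\frac{k(k-1)}{N(N-1)},\qquad
  c_k\coloneqq\frac{1+\theta_k}{2}\qquad(k=1,\dots,N).
\]
Then $c_1=1/2$ and $c_N=c$. We build a $c_k$-cluster of core weight $k$ by
induction, starting from a $\frac12$-seed. For $k<N$ we have $c_k<1$. The
increment $x=c_{k+1}-c_k=\theta k/(N(N-1))$ lies in $[0,1-c_k]$ and satisfies
\[
  (k-1)x=\theta_k=2c_k-1 .
\]
So Lemma~\ref{lem:merge} provides the next cluster. Since
$f(c_k)=(1-\theta_k^2)/4$, the last cluster has helper weight
\[
  \frac14+\sum_{k=1}^{N-1}f(c_k)=\frac N4\bigl(1-\sigma_N\theta^2\bigr),
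  \qquad
  \sigma_N\coloneqq\frac1N\sum_{k=1}^{N-1}\Bigl(\frac{k(k-1)}{N(N-1)}\Bigr)^2 .
\]
Multiply all weights by $w/N$. As $N\to\infty$ we have
$\sigma_N\to\int_0^1u^4\,du=1/5$. Using $\theta^2=1-4f(c)$, the helper weight
tends to
\[
  \frac w4\Bigl(1-\frac{\theta^2}{5}\Bigr)=w\,\frac{1+f(c)}5 .\qedhere
\]
\end{proof}

With $c=1$, Lemma~\ref{lem:growth} gives complete schedules of ratio at most
$1/6+\delta$ for every $\delta>0$. By Theorem~\ref{thm:reduction}, we can thus
already achieve any fixed error above $1/6$.

\subsection{Attaching Clusters to a Hub}

The merges above keep $\Lambda P$ symmetric on the core. The last phase does
not need this symmetry. We let one seed, the \emph{hub}, fill its row faster
than symmetry would allow.

\begin{lemma}\label{lem:hub}
Let $0<a=p_0<p_1<\dots<p_L=b\le1/2$, and put
\[
  w_l\coloneqq\frac{f(p_l)-f(p_{l-1})}{p_{l-1}^2},\qquad
  w\coloneqq\sum_{l=1}^Lw_l,\qquad
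  H\coloneqq f(a)+\frac{w+(1-b)^2}{5}.
\]
Suppose that
\begin{equation}\label{eq:fill}
  \sum_{l=1}^Lw_lf(p_{l-1})=(1-b)^2 .
\end{equation}
Then for every $\rho>H/(1+w+H)$ there is a complete schedule of ratio at most
$\rho$.
\end{lemma}

\begin{proof}
Run an $a$-seed with core slot $o$. For each $l$, run on new slots a
$(1-p_{l-1})$-cluster from Lemma~\ref{lem:growth}, with core $S_l$ of weight
$w_l$. The total core weight is $1+w$. The cost so far is at most the total
helper weight $h$. By $f(1-p)=f(p)$ and \eqref{eq:fill},
\[
  h\le f(a)+\sum_lw_l\,\frac{1+f(p_{l-1})}5+L\eta=H+L\eta .
\]
For small $\eta$ we get $h/(1+w+h)\le\rho$. It remains to complete the
schedule at no cost.

For $p\in[a,b]$, define $\xi_l(p)\ge0$ by
\[
  w_l\,\xi_l(p)^2=
  \begin{cases}
    0, & p\le p_{l-1},\\
    f(p)-f(p_{l-1}), & p_{l-1}\le p\le p_l,\\
    f(p_l)-f(p_{l-1}), & p\ge p_l.
  \end{cases}
\]
Each $\xi_l$ is continuous and nondecreasing, with $\xi_l(a)=0$ and
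$\xi_l(b)=p_{l-1}$. Moreover, $\sum_lw_l\xi_l(p)^2=f(p)-f(a)$. Let $p$ increase
from $a$ to $b$, and set
\[
  P_{oo}=p,\qquad P_{io}=\xi_l(p),\qquad
  P_{oi}=\lambda_i\,\xi_l(p)\,\frac{1-p_{l-1}}{1-p}\qquad(i\in S_l).
\]
All these entries are continuous and nondecreasing. We check the
corresponding entries of $F$. The helper of $o$ contributes $f(a)$ to the sum
in $F_{oo}$, so
\[
  F_{oo}=p-p^2-f(a)-\sum_lw_l\xi_l(p)^2=0 .
\]
For $i\in S_l$, only the rows in $S_l\cup\{o\}$ can have positive entries in
both column $i$ and column $o$. By \eqref{eq:column},
\[
  \sum_m\lambda_mP_{mi}P_{mo}=(1-p_{l-1})\lambda_i\xi_l(p)+pP_{oi}=P_{oi}.
\]
Hence $F_{oi}=0$ and
\[
  F_{io}=\lambda_i\xi_l(p)-P_{oi}=-\lambda_i\,\xi_l(p)\,\frac{p-p_{l-1}}{1-p}.
\]
This is zero for $p\le p_{l-1}$ and nonincreasing afterwards. By
Lemma~\ref{lem:free}, the segment is free.

At $p=b$, each row in $S_l$ sums to $(1-p_{l-1})+p_{l-1}=1$. By
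\eqref{eq:fill}, row $o$ sums to
\[
  b+\frac1{1-b}\sum_lw_lf(p_{l-1})=1 .
\]
The helper rows already sum to one, so the schedule is complete.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{mainagain}[Main result]
There is a deterministic polynomial-time algorithm that, given a rational
matrix $A\in[0,1]^{n\times n}$, computes a symmetric $0.1665$-approximate Nash
equilibrium of $(A,A^\top)$. It uses $O(n^2\log^d n)$ arithmetic operations,
where $d$ is an absolute constant.
\end{mainagain}

\begin{proof}
By Theorem~\ref{thm:reduction}, it suffices to find a complete schedule of
ratio strictly less than $0.1665$. We apply Lemma~\ref{lem:hub} with $a=1/10$
and equally spaced points $p_l=a+l(b-a)/L$.

Let $G_L(b)$ be the left side of \eqref{eq:fill} minus its right side:
\[
  G_L(b)=\sum_{l=1}^L\bigl(f(p_l)-f(p_{l-1})\bigr)\frac{1-p_{l-1}}{p_{l-1}}
  -(1-b)^2 .
\]
This is continuous in $b\in(a,1/2]$. For fixed $b$, as $L\to\infty$, it tends
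to
\[
  G(b)=\int_a^b\frac{(1-2p)(1-p)}{p}\,dp-(1-b)^2=\ln(10b)-b-0.71 .
\]
Since $\ln2.65<0.9746$ and $\ln2.7>0.99$, we have $G(0.265)<0<G(0.27)$. Fix
$L$ so large that $G_L$ has the same signs at these two points. The
intermediate value theorem then gives $b\in(0.265,0.27)$ satisfying
\eqref{eq:fill}.

For this $b$ we have $(1-b)^2<0.735^2<0.5403$. Also
$f(p_{l-1})\ge f(a)=0.09$ for all $l$, so \eqref{eq:fill} yields
$w<0.5403/0.09<6.004$. Therefore
\[
  H<0.09+\frac{6.004+0.5403}{5}<1.4,
  \qquad
  \kappa\coloneqq1-5f(a)-(1-b)^2>0.0097 .
\]
The definition of $H$ gives $1+w=5H+\kappa$. Thus
\[
  \frac{H}{1+w+H}=\frac1{6+\kappa/H}<\frac1{6.0069}<0.16648 .
\]
Lemma~\ref{lem:hub} provides a complete schedule of ratio at most $0.16648$.
We finish by applying Theorem~\ref{thm:reduction} with $\delta=0.00002$.
\end{proof}

\begin{coragain}
In every bimatrix game with rational payoffs in $[0,1]$, a profile at which
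the regrets of the two players sum to less than $1/3$ can be computed in
polynomial time.
\end{coragain}

\begin{proof}
We use von Neumann's symmetrization, in which each player takes both roles
(see \citealp{GKT50}). Given a game $(R,C)$, let the pure strategies be the
pairs $(i,j)$ of a row and a column, and set
\[
  A_{(i,j),(k,l)}\coloneqq\tfrac12\,(R_{il}+C_{kj})\in[0,1].
\]
If a distribution $q$ on pairs has marginals $x$ and $y$, then
\[
  e_{(i,j)}^\top Aq=\tfrac12\bigl(e_i^\top Ry+x^\top Ce_j\bigr),
  \qquad
  q^\top Aq=\tfrac12\bigl(x^\top Ry+x^\top Cy\bigr).
\]
So $2\Reg(q)$ is the sum of the two regrets at $(x,y)$. By
Theorem~\ref{thm:main}, we can make this sum at most $0.333$.
\end{proof}

\section{Conclusion}

Symmetric bimatrix games admit a polynomial-time algorithm with error below
$1/6$, built only from best responses and multiplicative weights. By
Theorem~\ref{thm:reduction}, any complete schedule of smaller ratio would
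improve this guarantee. We have not optimized the hub phase, and we do not
know the infimum of the ratio over all complete schedules. It would be
interesting to determine this infimum and to learn whether any
polynomial-time algorithm can beat it. For general bimatrix games, our
argument makes the average of the two regrets less than $1/6$. We leave open
whether both regrets can be brought to $1/6$ at once.

\end{document}
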